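# Collapse and Reversal of Kernel Koopman Lyapunov Functions on Domains Exceeding the Basin of Attraction

Claude

*Autonomous unpublished manuscript*

## Abstract

Kernel collocation produces approximate Koopman eigenfunctions, and a weighted sum of their squares is a candidate Lyapunov function. The known error bounds need the eigenfunctions to exist on the whole collocation domain, although the basin of attraction is usually unknown. We determine how far this requirement can be relaxed for unregularized collocation with Sobolev kernels of integer order, at a smooth nonresonant sink with a real eigenbasis.

For quasi-uniform points and sufficiently smooth kernels, the candidate converges to the Koopman Lyapunov function near the sink if and only if the closed domain contains no complete nonconstant orbit tending to the sink. Along any such orbit the candidate tends to zero.

We then consider domains containing the closure of the basin, and Matérn kernels of order greater than $d+1$ in dimension $d$. Under explicit conditions on the vector field, and for fine point sets, the candidate increases along some trajectory in every sufficiently thick shell between level sets of the exact Lyapunov function. On regular grids this happens in every shell, at an explicit exponential rate. Continuous piecewise affine certification on meshes at least as fine as the points then fails on these shells, however many points are added nearer to the sink.

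## 1 Introduction

A Lyapunov function is usually computed in order to learn how large a basin of attraction is. Meshless collocation is a standard tool for this task [5], and its output can be verified by continuous piecewise affine (CPA) interpolation [10].

Koopman theory offers a canonical target. The principal eigenfunctions of a nonresonant sink linearize the flow on the entire basin [7], and a weighted sum of their squares is a Lyapunov function $V$ [11]. Lee et al. [8] approximate these eigenfunctions by symmetric kernel collocation. Giesl, Hafstein, Hamzi, Lee, Owhadi, Santin and Vaidya [4] insert the approximations into $V$ and certify the resulting function $V^*$ by the CPA method. Their Theorems 3 and 4 bound the error by a power of the fill distance, provided that the eigenfunctions belong to the native space on the whole collocation domain $\Omega$.

This proviso is hard to check without knowing the basin, at whose boundary $V$ blows up. The obstruction itself is known. Liu, Ozay and Sontag [9] show that, under mild conditions, continuous linear immersions map all limit sets to the same set, and that learned immersions inherit this property. Hamzi, Owhadi and Vaidya [6] treat blow-up with boundary penalties, and Netto et al. [14] extend a locally fitted eigenfunction along the flow. Convergence theory for symmetric collocation assumes a solution in the native space [2]. To our knowledge, the behavior of $V^*$ inside the basin has not been analyzed when $\Omega$ is too large. One might hope that the damage stays near the basin boundary, as in computations of complete Lyapunov functions, where the failure of collocation is used to locate recurrent sets [1].

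We show that the results of [4] have no such local version. The setting is a smooth nonresonant sink with a real eigenbasis, Sobolev kernels of integer order, and no regularization.

- Theorems 1 and 2 identify the admissible domains. For quasi-uniform points and sufficiently smooth kernels, $V^*\to V$ near the sink exactly when $\overline\Omega$ contains no complete nonconstant orbit tending to the sink. One such orbit forces $V^*\to0$ along it.
- Theorems 3 and 4 show that rescaling the collapsed function cannot repair it. They concern sufficiently smooth Matérn kernels, domains containing the closed basin, and systems satisfying explicit divergence conditions. For fine point sets, $V^*$ then increases somewhere in every thick shell, and on grids somewhere in every shell. This happens although $\dot V^*\le0$ at all collocation points.

Three ideas are borrowed. Lemma 1 is a weighted version of the estimates for functions with scattered zeros [13]. The concentration of a minimal norm solution near an isolated constraint resembles the spikes of Laplacian learning [12]. The oscillating test functions of Section 5 follow the corrector method of homogenization [3]. We do not use the stability or error estimates of [4, 8].

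Section 2 recalls the Koopman construction, and Section 3 estimates the collocation residual. Section 4 treats convergence and collapse, and Section 5 the failure of certification. Examples follow in Section 6 and conclusions in Section 7.

## 2 Background on Koopman Lyapunov functions

Consider $\dot x=f(x)$ with $f\in C^\infty(\mathbb R^d,\mathbb R^d)$, $f(0)=0$, and a complete flow $s_t$. We write $\dot u=\nabla u\cdot f$. We assume that the Jacobian $f'(0)$ has a basis of left eigenvectors $w_i$ with real eigenvalues $\lambda_i<0$. We also assume nonresonance: $\lambda_i\ne\sum_jn_j\lambda_j$ whenever $n\in\mathbb N_0^d$ and $|n|\ge2$. Put
$$\Lambda=\operatorname{diag}(\lambda_i),\qquad \alpha=\min_i|\lambda_i|,\qquad \beta=\max_i|\lambda_i|.$$

Let $\mathcal A$ be the basin of the origin. By the global Sternberg theorem [7, Proposition 2], there is a smooth diffeomorphism $\Phi=(\varphi_1,\dots,\varphi_d):\mathcal A\to\mathbb R^d$ with $\Phi\circ s_t=e^{t\Lambda}\Phi$ and $\nabla\varphi_i(0)=w_i$. For fixed weights $P_i>0$, set
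$$V=\sum_iP_i\varphi_i^2,\qquad\text{so that}\qquad -2\beta V\le\dot V\le-2\alpha V. \tag{1}$$
This includes the choice $\Lambda^\top P+P\Lambda=-\mathrm{Id}$ of [4]. The sublevel sets of $V$ are compact subsets of $\mathcal A$.

Let $D_iu=\dot u-\lambda_iu$. When $i$ is fixed we drop it from the notation. For $u\in C^1$ we have $\frac{d}{dt}\big(e^{-\lambda t}u(s_tx)\big)=e^{-\lambda t}Du(s_tx)$. Hence, if the backward orbit of $x$ is bounded,
$$u(x)=\int_0^\infty e^{\lambda t}\,Du(s_{-t}x)\,dt. \tag{2}$$

## 3 Kernel collocation and its residual

Let $m>d/2$ be an integer and $\sigma=m+1$. Let $k$ be a kernel whose native space is $H^\sigma(\mathbb R^d)$, with an equivalent norm $\|\cdot\|_k$. Let $\Omega\ni0$ be a bounded Lipschitz domain. We consider finite sets $Z\subset\Omega$ with fill distance
$$\sup_{x\in\Omega}\min_{z\in Z}|x-z|\le\kappa\rho,$$
where $\kappa\ge1$ is fixed and $\rho\to0$. Constants $C$ are independent of $\rho$ and $Z$, and all estimates are meant for small $\rho$.

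**Definition 1.** A function $g\in H^\sigma(\mathbb R^d)$ is *admissible* for the index $i$ if $g(0)=0$, $\nabla g(0)=w_i$, and $D_ig=0$ on $Z$.

Fix $\ell_i\in C_c^\infty$ equal to $w_i^\top x$ near $\overline\Omega$. The method of [4, 8] computes the function $h_i^*$ of least native norm for which $u_i=\ell_i+h_i^*$ is admissible, and sets $V^*=\sum_iP_iu_i^2$. Minimality means that
$$\langle h_i^*,g-u_i\rangle_k=0\quad\text{for all admissible }g. \tag{3}$$
By construction, $\dot V^*\le-2\alpha V^*$ on $Z$.

We use local polynomial reproduction [15, Theorem 3.14]. It provides $c_1\ge1$ such that
$$|\pi(x)|\le C\max_{Z\cap B(x,c_1\rho)}|\pi|$$
for all $x\in\overline\Omega$ and all polynomials $\pi$ of degree at most $m$.

**Lemma 1 (Residual).** *Let $u$ be admissible, and put*
$$\omega(x)=\rho^{m-d/2}\|u\|_{H^\sigma(B(x,c_1\rho))},\qquad M=\rho^{m-d/2}\|u\|_{H^\sigma(\mathbb R^d)}.$$

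*(a) For $x\in\overline\Omega$, $|Du(x)|\le C(|f(x)|+\rho)\,\omega(x)$.*

*(b) For $|x|\le\rho$, $|Du(x)|\le CM\rho\,(|x|/\rho)^{5/4}$.*

*(c) If $s_tx\in\overline\Omega$ for $0\le t\le1$, then $\int_0^1|Du(s_tx)|\,dt\le CM\sqrt{\rho(|f(x)|+\rho)}$.*

*Proof.* (a) We work on $B=B(x,c_1\rho)$. The Bramble–Hilbert lemma and Sobolev embedding give $u=\pi+v$ with $\deg\pi\le m$ and
$$\|v\|_\infty+\rho\|\nabla v\|_\infty+\rho^{5/4}[\nabla v]_{C^{1/4}}\le C\rho\,\omega(x),\qquad\|\pi\|_{H^m(B)}\le C\|u\|_{H^\sigma(B)}.$$
Thus $|Dv|\le C(|f(x)|+\rho)\omega(x)$ on $B$. Since the derivatives of $\pi$ are polynomials, $\|D\pi\|_{C^\sigma(B)}\le C\rho^{-m}\omega(x)$. So $D\pi$ is within $C\rho\,\omega(x)$ of its Taylor polynomial of degree $m$. Hence $Du$ is within $C(|f(x)|+\rho)\omega(x)$ of a polynomial of degree $m$ on $B$. As $Du$ vanishes on $Z$, polynomial reproduction proves (a).

(b) Center $B$ at $0$ and move the affine Taylor part of $v$ into $\pi$. The estimates persist, and now $|Dv(x)|\le CM|x|(|x|/\rho)^{1/4}$. Since $\pi(0)=0$ and $\nabla\pi(0)=w$, the function $D\pi$ and its gradient vanish at $0$. On $B(0,\rho)$ we have $|D\pi|\le CM\rho$ by (a), and $|\nabla^\sigma D\pi|\le CM\rho^{1-\sigma}$. Interpolation gives $|\nabla^2D\pi|\le CM/\rho$, so $|D\pi(x)|\le CM|x|^2/\rho$.

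(c) The velocity $y(t)=f(s_tx)$ solves $\dot y=f'(s_tx)y$. Thus $|y(t)|\asymp|f(x)|$, and on intervals of a fixed small length $y$ changes by at most half its size. The orbit segment therefore spends time at most $C\rho/(|f(x)|+\rho)$ in any ball of radius $c_1\rho$. By Fubini's theorem,
$$\int_0^1\omega(s_tx)^2dt\le CM^2\rho/(|f(x)|+\rho).$$
Now apply (a) and the Cauchy–Schwarz inequality. ∎

## 4 Convergence and collapse of approximated eigenfunctions

Define
$$\mathcal A_\Omega=\{x\in\mathcal A:\ s_tx\in\overline\Omega\ \text{ for all }t\ge0\},\qquad \Gamma=\{x\in\mathcal A:\ s_tx\in\overline\Omega\ \text{ for all }t\in\mathbb R\}.$$
The set $\mathcal A_\Omega$ is a neighborhood of the origin. The set $\Gamma$ consists of the origin and the connecting orbits to it that lie in $\overline\Omega$. If there are none, $\Omega$ need not be invariant or contained in $\mathcal A$.

**Theorem 1 (Convergence).** *Let $\Gamma=\{0\}$. Then $\|h_i^*\|_k\le C$, and for small $\rho$ we have $V^*>0$ and $\dot V^*\le-\alpha V^*$ on $\mathcal A_\Omega\setminus\{0\}$. If moreover $\sigma-d/2>\beta/\alpha$, then $V^*\to V$ uniformly on $\mathcal A_\Omega$.*

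*Proof.* **Part 1 (A solution on $\overline\Omega$).** Let $p\ge0$ be smooth with zero set $\overline\Omega$, and put $\Xi(x)=\int_0^\infty p(s_tx)\,dt$ on $\mathcal A$. Then $\Xi$ is smooth, $\dot\Xi=-p$, and $\mathcal A_\Omega=\{\Xi=0\}$.

Choose $c>0$ with $\{V\le c\}\subset\Omega$. Every backward orbit from $\{V=c\}$ leaves $\overline\Omega$. By compactness, there are $T,\epsilon>0$ such that $\Xi\ge\epsilon$ outside the compact set $s_{-T}\{V\le c\}$. In particular, $\mathcal A_\Omega$ is compact.

Take a smooth $\chi$ equal to $1$ near $0$ and to $0$ on $[\epsilon/2,\infty)$. Then $g_i=\chi(\Xi)\varphi_i$ lies in $C_c^\infty(\mathcal A)$, and $D_ig_i=-p\chi'(\Xi)\varphi_i$ vanishes on $\overline\Omega$. So $g_i$ is admissible for every $Z$, and $\|h_i^*\|_k\le\|g_i-\ell_i\|_k$.

**Part 2 (Limits).** Every sequence $\rho\to0$ has a subsequence along which $u_i\to\psi_i$ weakly in $H^\sigma$ and strongly in $C^1(\overline\Omega)$. The limits satisfy $D_i\psi_i=0$ on $\overline\Omega$, $\psi_i(0)=0$ and $\nabla\psi_i(0)=w_i$.

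The origin is an isolated zero of $\Psi=(\psi_i)$, and $\Psi\circ s_t=e^{t\Lambda}\Psi$ on $\mathcal A_\Omega$ for $t\geq0$. Hence $|\Psi(x)|\ge|x|/C$ there. By $C^1$ convergence, $|u_i-\psi_i|+|D_iu_i|\le o(1)|x|$. It follows that $V^*\ge|x|^2/C$ and $\dot V^*\le-2\alpha V^*+o(1)|x|^2$ on $\mathcal A_\Omega$.

For the last claim, choose a noninteger $r$ with $\beta/\alpha<r<\sigma-d/2$. Near $0$, the function $v=(\psi_i-\varphi_i)\circ\Phi^{-1}$ is of class $C^r$, has no affine part, and satisfies $v(e^{t\Lambda}y)=e^{\lambda_it}v(y)$ for $t\ge0$. By nonresonance its Taylor polynomial vanishes, so $|v(y)|\le C|y|^r$. Therefore, for $x\in\mathcal A_\Omega$,
$$|(\psi_i-\varphi_i)(x)|=e^{-\lambda_it}|(\psi_i-\varphi_i)(s_tx)|\le Ce^{(\beta-r\alpha)t}\to0\qquad(t\to\infty).\qquad∎$$

**Theorem 2 (Collapse).** *Let $\Gamma\ne\{0\}$.*

*(a) There is an index $i$ with $\|h_i^*\|_k\ge C^{-1}\rho^{d/2-m}$. If $\overline{\mathcal A}\subset\Omega$, this holds for every $i$.*

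*(b) If $B(0,\rho)$ contains at most $N$ points of $Z$, then, with $C$ independent of $N$,*
$$\max_i\|h_i^*\|_k\le C(N+1)^{m+1/2}\rho^{d/2-m},\qquad\sup_\Gamma V^*\le C(N+1)^{2m+1}\rho.$$

*Proof.* (a) Take $x\in\Gamma\setminus\{0\}$. Among the indices with $\varphi_i(x)\ne0$, choose one with $|\lambda_i|$ minimal. If $\overline{\mathcal A}\subset\Omega$, any $i$ arises in this way, by taking $\Phi(x)$ on the $i$th axis.

Then $|s_tx|\asymp e^{\lambda t}$ for $t\ge0$. Since $u$ and $\varphi$ have the same value and gradient at $0$, we have $e^{-\lambda t}u(s_tx)\to\varphi(x)$ as $t\to\infty$. Together with (2) this gives
$$\varphi(x)=\int_{\mathbb R}e^{-\lambda t}Du(s_tx)\,dt.$$
Choose an integer $T$ with $e^{\lambda T}\asymp\rho$ and $|s_tx|\le\rho$ for $t\ge T$. Apply Lemma 1(c) on unit intervals before time $T$, and Lemma 1(b) afterwards:
$$|\varphi(x)|\le CM\Big(\sqrt\rho+\sum_{j=0}^{T-1}\sqrt{\rho e^{-\lambda j}}+\int_T^\infty(e^{\lambda t}/\rho)^{1/4}dt\Big)\le CM.$$
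Thus $M\ge C^{-1}$, which proves (a).

(b) The set $\{\rho/2<|x|<\rho\}$ contains an open annulus of width $\rho'=\rho/(2N+2)$ that misses $Z$. Let $\chi$ be a radial cutoff that falls from $1$ to $0$ within this annulus, with $|\nabla^j\chi|\le C(\rho')^{-j}$. Then $\chi\varphi_i$ is admissible. So
$$\|h_i^*\|_k\le C+C\rho\,(\rho')^{-\sigma}(\rho^{d-1}\rho')^{1/2},$$
which is the first bound. Hence $M\le C(N+1)^{m+1/2}$. By (2) and Lemma 1(c), $|u_i|\le CM\sqrt\rho$ on $\Gamma$. ∎

**Remark 1 (An exact criterion).** For quasi-uniform points, $N$ is bounded. If $\Gamma\ne\{0\}$, every neighborhood of the origin meets $\Gamma\setminus\{0\}$, where $V>0$. So for $\sigma-d/2>\beta/\alpha$, the function $V^*$ converges to $V$ near the origin if and only if $\Gamma=\{0\}$. The computable quantity $\max_i\|h_i^*\|_k$ separates the two cases: it is either bounded or of exact order $\rho^{d/2-m}$.

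## 5 Obstructions to certification

A small function can still be a Lyapunov function, so collapse alone does not prevent certification. We now prove statements that are invariant under rescaling of $V^*$. Write
$$U_c=\{x\in\mathcal A:V(x)>c\},\qquad S(a,b)=\{x\in\mathcal A:a<V(x)<b\}.$$
We call $S(a,b)$ a *shell*. Throughout this section we assume the following.

- **(H1)** $\overline{\mathcal A}\subset\Omega$, and $\operatorname{div}f<2\alpha$ on $\partial\mathcal A$.
- **(H2)** $m>d$, and $k$ is a Matérn kernel of any fixed length scale. Up to a constant factor, $\langle g,v\rangle_k=\sum_{j=0}^\sigma k_j\int\nabla^jg:\nabla^jv$ with $k_j>0$ and $k_\sigma=1$.
- **(H3)** For some fixed $c_0\ge0$, distinct points of $Z\cap U_{c_0}$ are at least $\rho$ apart.

The set $Z$ may contain arbitrarily many points in $\{V\le c_0\}$.

We let $\widetilde V$ denote either $V^*$ or its CPA interpolant on a triangulation that covers the shell under discussion and has mesh size at most $\kappa\rho$. The CPA test of [4, Section 6] certifies $\dot{\widetilde V}<0$ almost everywhere on the simplices that pass. It therefore fails on any region where $\dot{\widetilde V}>0$ on a set of positive measure.

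Let $J_t=\det s_t'$. On $\mathcal A\setminus\{0\}$ define
$$\delta=\operatorname{div}f-2\,\frac{f^\top f'f}{|f|^2},\qquad\Delta_t(x)=\frac{|f(x)|^2J_t(x)}{|f(s_tx)|^2}=\exp\int_0^t\delta(s_rx)\,dr.$$
Thus $\Delta_t$ is the Jacobian of the flow with respect to the measure $|f|^{-2}dx$.

Orbits spend a uniformly bounded time in each compact subset of $\mathcal A\setminus\{0\}$, and $\operatorname{div}f(0)<0$. So (H1) gives $\alpha'\in[0,\alpha)$ with
$$J_t(x)\le Ce^{2\alpha't}\qquad(x\in\mathcal A,\ t\ge0). \tag{4}$$

### 5.1 Energy estimates

From now on, constants may depend on the levels and test functions involved, unless we say otherwise. For $c>c_0$ put $O_c=\mathbb R^d\setminus\{V\le c\}$ and
$$\varepsilon=\rho^{1/\sigma},\qquad\mathcal E(c)=\rho^{2m}\sum_i\|u_i\|^2_{H^\sigma(O_c)},\qquad X(c)=\mathcal E(c)+\sum_i\|u_i\|^2_{L^2(U_c)}.$$

Let $c'<c$. By Fubini's theorem, $\|\omega\|^2_{L^2(U_c)}\le C\mathcal E(c')$, with $C$ independent of the levels. Since $U_c$ is backward invariant, (2), (4) and Lemma 1(a) give $\|u\|_{L^2(U_c)}\le C\|\omega\|_{L^2(U_c)}$. Hence
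$$X(c)\le C\,\mathcal E(c'). \tag{5}$$

On a compact set $K\subset U_c$, interpolation between $L^2$ and $H^\sigma$ gives
$$\|u\|_{H^j(K)}\le C(\varepsilon/\rho)^jX(c)^{1/2},\qquad0\le j\le\sigma. \tag{6}$$
Let $B_x$ be the ball about $x$ whose radius is any fixed multiple of $\rho$. Sobolev embedding gives
$$\operatorname{osc}_{B_x}u\le C\rho^{-d/2}\sum_{j=1}^\sigma\rho^j\|\nabla^ju\|_{L^2(B_x)}.$$
By (6), the $L^2(K)$ norm of the left side is at most $C\varepsilon X(c)^{1/2}$. Therefore
$$\int_K\operatorname{osc}_{B_x}(u^2)\,dx\le C\varepsilon X(c),\qquad\int_K|\widetilde V-V^*|\le C\varepsilon X(c). \tag{7}$$

The main tool is a family of functions that behave like first integrals on $Z$. A *corrector* is a $C^\sigma$ vector field $n=(n_l)$ with
$$n(z)=0,\quad n'(z)=\mathrm{Id}\quad(z\in Z\cap U_{c_0}),\qquad|\nabla^jn|\le C\rho^{1-j}\quad(0\le j\le\sigma).$$
By (H3), one example is $\sum_{z\in Z\cap U_{c_0}}(x-z)\chi((x-z)/\rho)$, where $\chi\in C_c^\infty(B(0,1/2))$ equals $1$ near $0$.

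A *cutoff of level $c$* is a smooth function $\theta$ that vanishes near $\{V\le c\}$ and whose gradient has compact support in $U_c$. Given such a $\theta$, put
$$Y=\dot\theta f/|f|^2,\qquad\Theta=\theta-Y\cdot n.$$
At $z\in Z\cap U_{c_0}$ we have $\nabla\Theta=\nabla\theta-Y$, and at the other points of $Z$ the function $\Theta$ is locally constant. So $\dot\Theta=0$ on $Z$.

**Lemma 2 (A priori bounds).** *For $c>c_0$ we have $C^{-1}\rho^{2d}\le X(c)\le C$.*

*Proof.* Take a cutoff $\theta$ of level $c$ that equals $1$ outside a compact subset of $\mathcal A$. Then $g=(1-\theta)\varphi+(Y\cdot n)\varphi$ is admissible. Its first term is fixed. Its second term is supported in $U_c$ and has norm at most $C\rho^{-m}$. Thus $\|h^*\|_k\le C\rho^{-m}$, and (5) gives the upper bound.

By (3) and the locality of the inner product in (H2),
$$\|h^*\|_k^2=\langle h^*,g-\ell\rangle_k\le C\|h^*\|_k+C\rho^{-m}\|h^*\|_{H^\sigma(U_c)}.$$
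Theorem 2(a) now gives $\|h^*\|_{H^\sigma(U_c)}\ge C^{-1}\rho^{d-m}$. This tends to infinity because $m>d$, so the same bound holds for $u=\ell+h^*$. ∎

For a smooth vector field $Y$ with compact support in $U_c$, define
$$\mathfrak e=\rho^{2m}\sum_jk_j|\nabla^ju|^2,\qquad Q(Y)=\rho^{2m}\sum_l\int Y_l\,u\;\nabla^\sigma u:\nabla^\sigma n_l.$$

**Lemma 3 (Energy identity).** *For every corrector and every cutoff $\theta$ of level $c>c_0$,*
$$\int\theta\,\mathfrak e=Q\big(\dot\theta f/|f|^2\big)+O(\varepsilon X(c)). \tag{8}$$
*Consequently, for $c<c_2<c_3$,*
$$\mathcal E(c_3)\le C\int_{S(c_2,c_3)}\frac{\widetilde V}{|f|^2}+O(\varepsilon X(c)), \tag{9}$$
*where the first constant depends on the levels only through $c_3/c_2$.*

*Proof.* The function $u+\Theta u$ is admissible, so (3) gives $\langle u,\Theta u\rangle_k=\langle\ell,\Theta u\rangle_k$. Write $X=X(c)$, and expand $\rho^m\nabla^j(\Theta u)$ by the Leibniz rule for $j\le\sigma$.

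By (6), the terms coming from $\theta u$ in which $\theta$ is differentiated have $L^2$ norm $O(\varepsilon^mX^{1/2})$. A term $\rho^m\nabla^{j-r}n\,\nabla^r(Yu)$ has norm $O(\rho^{\sigma-j}\varepsilon^rX^{1/2})$. Up to $O(\varepsilon X^{1/2})$, there remain only $\rho^m\theta\nabla^ju$ and, when $j=\sigma$, the term $-\rho^mu\sum_lY_l\nabla^\sigma n_l$. Hence
$$\rho^{2m}\langle u,\Theta u\rangle_k=\int\theta\,\mathfrak e-Q(Y)+O(\varepsilon X).$$
The same expansion and Lemma 2 give
$$\rho^{2m}|\langle\ell,\Theta u\rangle_k|\le C\rho^mX^{1/2}\le C\rho^{m-d}X\le C\varepsilon X.$$
This proves (8).

For (9), take $\theta=\vartheta^2$, where $\vartheta$ is a function of $V/c_2$ that rises from $0$ to $1$ within $S(c_2,c_3)$ and equals $1$ outside $\mathcal A$. By (1), $|\dot\vartheta|$ is bounded in terms of $c_3/c_2$. Moreover,
$$|Q(Y)|\le C\int\vartheta\,\mathfrak e^{1/2}\,\frac{|\dot\vartheta||u|}{|f|}\le\frac12\int\vartheta^2\mathfrak e+C\int\frac{\dot\vartheta^2u^2}{|f|^2}.$$
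Insert this into (8), sum over $i$, and use (7). ∎

The next lemma shows that a decrease condition makes all the error terms negligible.

**Lemma 4 (Normalization).** *Let $c_0<a<a'<b'<b$ and $\gamma_0\in\mathbb R$. Suppose that $\dot{\widetilde V}\le\gamma_0\widetilde V$ almost everywhere in $S(a,b)$, along a sequence $\rho\to0$. Put $\mu=\int_{S(a',b')}\widetilde V$. Then $X(c)\le C\mu$ for each $c>a$. In particular, $\mu>0$.*

*Proof.* Since $\widetilde V$ is locally Lipschitz, $\widetilde V(s_tx)\le e^{\gamma_0t}\widetilde V(x)$ along orbit segments in $S(a,b)$.

Let $a<c'<c_2<c_3<c\le a'$. Finitely many sets $s_tS(a',b')$ with $t\ge0$ cover $S(c_2,c_3)$, so $\int_{S(c_2,c_3)}\widetilde V\le C\mu$. By (5) and (9),
$$X(c)\le C\mu+C\varepsilon X(c').$$
Iterate this through $j>2d\sigma$ decreasing levels above $a$. The upper bound of Lemma 2 gives $X(c)\le C\mu+C\varepsilon^j$, and the lower bound absorbs the last term. Larger values of $c$ follow because $X$ is nonincreasing. ∎

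### 5.2 Scattered points

**Theorem 3 (Failure in thick shells).** *Assume (H1)–(H3). Suppose that for some $a_1\in(0,\infty]$ and $A<\infty$,*
$$\Delta_t(x)\le A\qquad\text{whenever }0<V(x)<a_1\text{ and }t\ge0. \tag{10}$$
*Then there is $L>1$ with the following property. For every $a>c_0$ with $La\le a_1$, and all $\rho\le\rho_0(a)$, we have $\dot{\widetilde V}>0$ on a subset of $S(a,La)$ of positive measure.*

*Condition (10) holds with $a_1=\infty$ if $\delta\le0$. It holds for every finite $a_1$ if $2\beta\le\sum_i|\lambda_i|$.*

*Proof.* The first sufficient condition is immediate. For the second, note that on $\{V\le a_1\}$ we have $|f|\asymp|\Phi|$, $J_t\asymp e^{t\sum\lambda_i}$ and $|\Phi\circ s_t|\ge e^{-\beta t}|\Phi|$.

In the rest of the proof, the constants $C$ are independent of $a$ and of the integer $j_0$ below. Those in the $O$-terms need not be.

**Part 1 (A weighted estimate).** We have $\Delta_t(y)\le Ce^{2\alpha't}$ whenever $t\geq0$ and $0<V(s_ty)<a_1$. If $V(y)<a_1$, this follows from (10). Otherwise, split the orbit where $V=a_1$, and use (4) on the first part and (10) on the second.

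By (2) and Lemma 1(a),
$$\frac{|u(x)|}{|f(x)|}\le C\int_0^\infty e^{-\alpha t}\,\frac{|f(s_{-t}x)|+\rho}{|f(x)|}\,\omega(s_{-t}x)\,dt.$$
Let $K$ be a compact subset of $\{16a\le V<a_1\}$. Take $L^2(K)$ norms and substitute $y=s_{-t}x$. The term containing $|f(s_{-t}x)|$ produces the Jacobian $\Delta_t(y)$, and the term containing $\rho$ is controlled by (4). Therefore
$$\int_K\frac{V^*}{|f|^2}\le C\,\mathcal E(8a)+O(\rho^2X(8a)). \tag{11}$$

**Part 2 (Comparison of shells).** Define $T$ by $e^{2\alpha T}=8$, fix an integer $j_0$, and put $L=8e^{2\beta j_0T}$. Suppose that $\dot{\widetilde V}\le0$ almost everywhere in $S(a,La)$, along a sequence $\rho\to0$.

Let $K_j=s_{-jT}S(2a,4a)$ and $I=\int_{K_0}\widetilde V/|f|^2$. By (1), the sets $K_1,\dots,K_{j_0}$ are disjoint and lie in $S(16a,La/2)$. Monotonicity of $\widetilde V$ along orbits and (10) give $I\le A\int_{K_j}\widetilde V/|f|^2$. Sum over $j$ and use (7), (11) and (9):
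$$j_0I/A\le C\,\mathcal E(8a)+O(\varepsilon X(3a/2))\le CI+O(\varepsilon X(3a/2)).$$
By Lemma 4, $I>0$ and $X(3a/2)=O(I)$. Letting $\rho\to0$ gives $j_0\le AC$. Any larger choice of $j_0$ proves the theorem. ∎

### 5.3 Regular grids

On grids we can compute the constants exactly, and the shell may be arbitrarily thin. For $x\in\mathcal A\setminus\{0\}$ set
$$R_i(x)=\int_0^\infty e^{2\lambda_it}\Delta_t(s_{-t}x)\,dt,\qquad\gamma(x)=2\min_i\Big(\lambda_i+\frac1{R_i(x)}\Big).$$
By (4), each $R_i$ is finite and continuous. Since $\delta$ is bounded, $R_i\ge C^{-1}$.

**Theorem 4 (Reversal in every shell).** *Assume (H1) and (H2), and let $Z$ coincide in $U_{c_0}$ with a grid $x_0+\rho\mathbb Z^d$. Let $c_0<a<b$, and let $\gamma_0$ be a constant with $\gamma_0<\gamma$ on $S(a,b)$. Then, for all sufficiently small $\rho$,*
$$\dot{\widetilde V}>\gamma_0\widetilde V\quad\text{on a subset of }S(a,b)\text{ of positive measure.}$$
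*If $\delta\le\delta_0<\alpha$ on $U_a$, one may take any $\gamma_0<2(\alpha-\delta_0)$, and in particular a positive one.*

*Proof.* The last statement follows from $R_i\le1/(2|\lambda_i|-\delta_0)$. For the first, suppose that $\dot{\widetilde V}\le\gamma_0\widetilde V$ almost everywhere in $S(a,b)$, along a sequence $\rho\to0$. Fix $a<a'<b'<b$, and let $\mu$ be as in Lemma 4. In Parts 1–3 the index $i$ is fixed, and $q=\delta+2\lambda$.

**Part 1 (The periodic corrector).** With sums over $\xi\in2\pi\mathbb Z^d\setminus\{0\}$, define
$$n_l(x)=c_*\rho\sum_\xi\frac{\xi_l}{|\xi|^{2\sigma}}\sin\frac{\xi\cdot(x-x_0)}\rho,\qquad\frac1{c_*}=\sum_\xi\frac{\xi_1^2}{|\xi|^{2\sigma}}.$$
The series converges in $C^\sigma$ because $m>d$. By the symmetry of the lattice, $n$ is a corrector. By Parseval's identity, the cell average of $\rho^{2m}\nabla^\sigma n_l:\nabla^\sigma n_{l'}$ is $c_*$ if $l=l'$, and $0$ otherwise. Poisson summation gives, for compactly supported $g\in H^\sigma$,
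$$\rho^{2m}\int\nabla^\sigma g:\nabla^\sigma n_l=c_*\rho^d\sum_{z\in x_0+\rho\mathbb Z^d}\partial_lg(z). \tag{12}$$

Let $c>a$, $p\in C_c^\infty(U_c)$ and $Y=pf/|f|^2$. Apply (12) to $g=Y_lu^2$ and sum over $l$.

The difference $\nabla^\sigma(Y_lu^2)-2Y_lu\nabla^\sigma u$ consists of products $\nabla^ju\,\nabla^{j'}u$ with smooth coefficients, where $j,j'\le m$ and $j+j'\le\sigma$. In these terms, move one derivative off $n_l$ by integrating by parts. By (6), they contribute at most
$$C\rho^{2m}\rho^{1-m}(\varepsilon/\rho)^{\sigma+1}X(c)=C\varepsilon X(c).$$

At the grid points in $U_c$ we have $\dot u=\lambda u$, so $\operatorname{div}(Yu^2)=(\dot p+qp)u^2/|f|^2$ there. Using (7) to replace the sum by an integral, we obtain
$$Q\big(pf/|f|^2\big)=\frac{c_*}2\int(\dot p+qp)\frac{u^2}{|f|^2}+O(\varepsilon X(c)). \tag{13}$$

**Part 2 (A limit inequality).** By Lemma 4, the measures $u^2|f|^{-2}dx/\mu$ converge vaguely on $U_a$ along a subsequence. Their limit $\nu$ satisfies $\int_{U_c}|f|^2d\nu<\infty$ for each $c>a$.

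Let $0\le\theta\in C_c^\infty(U_a)$, let $g$ be smooth, and put $Y=gf/|f|^2$. Then
$$0\le\rho^{2m}\int\theta\Big|\nabla^\sigma u-u\sum_lY_l\nabla^\sigma n_l\Big|^2\le\int\theta\,\mathfrak e-2Q(\theta Y)+c_*\int\theta g^2\frac{u^2}{|f|^2}+O(\varepsilon\mu).$$
The last integral comes from the cell averages in Part 1, together with (7). Insert (8) and (13), divide by $c_*\mu$, and pass to the limit:
$$\int\Big[\tfrac12(\ddot\theta+q\dot\theta)-\big((\theta g)^{\boldsymbol\cdot}+q\theta g\big)+\theta g^2\Big]d\nu\ge0. \tag{14}$$
Only derivatives along the flow occur. By mollification in flow coordinates, (14) extends to continuous $\theta$ and $g$ for which $\dot\theta$, $\ddot\theta$ and $\dot g$ are continuous.

**Part 3 (Convexity along orbits).** Write $x\in U_a$ as $x=s_ty$, with $y\in\Sigma=\{V=a\}$ and $t<0$. Define
$$W=R(y)e^{2\lambda t}\Delta_t(y),\qquad\tau=\int_{-\infty}^t\frac{dt'}{W(y,t')}.$$
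Then $\dot W=qW$ and $W\tau=R(x)$. The map $x\mapsto(y,\tau)$ is a homeomorphism from $U_a$ onto $\Sigma\times(0,1)$, and
$$\dot p+qp=W^{-2}\partial_\tau(Wp).$$
Put $d\eta=W^{-2}d\nu$, and take $g=r/W$ with $r\in\mathbb R$. Then (14) becomes
$$\int\big(\tfrac12\theta_{\tau\tau}-r\theta_\tau+r^2\theta\big)\,d\eta\ge0.$$

For a continuous $\phi\ge0$ on $\Sigma$, let $F$ be the image of the measure $\phi(y)\,d\eta$ on $(0,1)$. In the sense of distributions,
$$\tfrac12F''+rF'+r^2F\ge0\qquad\text{for all }r\in\mathbb R.$$
The case $r=0$ shows that $F$ is a convex function. The inequalities persist if we mollify $F$ and add a positive constant, and they then give $(F')^2\le2FF''$. Hence $\sqrt F$ is convex.

By (4), $W|f|^2=R(y)|f(y)|^2e^{2\lambda t}J_t(y)\ge C^{-1}$ for $t<0$. Thus $W^2|f|^2\ge1/(C\tau)$. The mass bound on $\nu$ then gives $\int_0^{1/2}F\,d\tau/\tau<\infty$, so $F(0+)=0$. It follows that $\sqrt F/\tau$ is nondecreasing, that is, $F'\ge2F/\tau$.

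Using partitions of unity on $\Sigma$, we conclude that
$$-\int\zeta_\tau\,d\eta\ge2\int\frac\zeta\tau\,d\eta$$
for all compactly supported $\zeta\ge0$ with $\zeta$ and $\zeta_\tau$ continuous. Choose $\zeta=W|f|^2\chi$ with $0\le\chi\in C_c^\infty(U_a)$. This gives
$$-\int\operatorname{div}(\chi f)\,|f|^2d\nu\ge\int2\Big(\lambda+\frac1R\Big)\chi\,|f|^2d\nu. \tag{15}$$

**Part 4 (Conclusion).** Take a common subsequence for all $i$, and put $\bar\nu=\sum_iP_i|f|^2\nu_i$. By (7) and Lemma 4, $\bar\nu$ is the vague limit of $\widetilde V\,dx/\mu$ on $S(a,b)$. It gives mass at least $1$ to $\overline{S(a',b')}$.

Let $0\le\chi\in C_c^\infty(S(a,b))$ be positive on that set. By (15) and our supposition,
$$\int\gamma\chi\,d\bar\nu\le-\int\operatorname{div}(\chi f)\,d\bar\nu=\lim\frac1\mu\int\chi\,\dot{\widetilde V}\le\gamma_0\int\chi\,d\bar\nu.$$
This contradicts $\gamma>\gamma_0$. ∎

**Remark 2 (Excluding a neighborhood of the origin).** The procedure in [4] tolerates failures near the origin, where a quadratic Lyapunov function takes over. This does not avoid Theorem 4. Suppose that $\delta\le\delta_0<\alpha$, and that $\{V\le a\}$ is already known to lie in the basin. For any fixed $b>a$ and all fine grids, the CPA test cannot extend this set to one containing $\{V\le b\}$. The same holds after adding any number of collocation points in a smaller sublevel set.

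## 6 Examples

### 6.1 Example 1

In dimension $d\ge2$, let
$$\dot x=-g(|x|)\,x,\qquad g(r)=\frac{1-r^2}{1+r^2}.$$
A time-reversed scalar version appears in [9]. The basin is the open unit ball, all $\lambda_i=-1$, and $\Phi(x)=x/(1-|x|^2)$. On the unit sphere $\operatorname{div}f=1<2$, and in the basin
$$\delta=(2-d)g+rg'\le0.$$

Let $\Omega=B(0,r_0)$, and use quasi-uniform points and a kernel satisfying (H2).

- If $r_0<1$, then $V^*\to V$, and $V^*$ is a strict Lyapunov function on $\overline\Omega$ for small $\rho$.
- If $r_0>1$, then $V^*=O(\rho)$ on the entire basin, and Theorem 3 applies with $a_1=\infty$.

In the second case, on grids, Theorem 4 applies to every shell and every $\gamma_0<2$. Thus $\dot V^*=-2V^*$ at every collocation point, while for small $\rho$ each fixed shell contains points where $\dot V^*>1.99\,V^*$.

### 6.2 Example 2

Reversal also occurs when the basin boundary is a hyperbolic limit cycle. In the plane, let $f(x)$ be the vector $-x$ rotated through the angle
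$$\vartheta(v)=\frac{5\pi v}{2(1+4v)},\qquad v=|x|^2.$$
Then $f'(0)=-\mathrm{Id}$, $|f(x)|=|x|$, and the radius obeys $\dot r=-r\cos\vartheta$. The basin is the open unit disc, and its boundary is a repelling cycle on which $\operatorname{div}f=\pi/5<2$. Moreover,
$$\delta=2v\,\vartheta'(v)\sin\vartheta\le\frac{5\pi v}{(1+4v)^2}\le\frac{5\pi}{16}<1=\alpha.$$
If $\Omega$ contains the closed disc and (H2) holds, Theorem 4 shows that certification fails on every fixed shell for all fine grids. These inequalities are strict, so they persist for $C^1$-small perturbations that satisfy the assumptions of Section 2.

### 6.3 Example 3

Consider the damped Duffing oscillator with a softening spring,
$$\dot x_1=x_2,\qquad\dot x_2=-5x_2-6x_1+6x_1^3,$$
slowed down far from the origin to make the flow complete. The eigenvalues are $-2$ and $-3$. The energy $H=\frac12x_2^2+3x_1^2-\frac32x_1^4$ decreases along nonconstant orbits, and it equals $\frac32$ at the saddles $(\pm1,0)$. Take $\Omega=(-r,r)\times(-2,2)$.

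If $r<1$, LaSalle's principle shows that every complete orbit in $\overline\Omega$ tends to the origin in backward time. Since the origin is a sink, $\Gamma=\{0\}$.

If $r\ge1$, the inner unstable branches of the saddles stay in $\{|x_1|<1,\ |x_2|<\sqrt3\}$ and tend to the origin. They therefore belong to $\Gamma$.

Hence, for every $m\ge2$ and quasi-uniform points, $V^*\to V$ near the origin if and only if $r<1$.

## 7 Conclusion

For sufficiently smooth Sobolev kernels and quasi-uniform points, the construction of [4] converges near the sink precisely on the domains that contain no connecting orbit to it. On all other domains it collapses along those orbits. Under the further hypotheses of Section 5, an oversized domain also prevents certification deep inside the basin, and neither rescaling nor refinement near the sink removes the obstruction.

Our results do not cover regularization, complex eigenvalues, or the Gaussian kernel used in the experiments of [4]. We do not claim that the collapse rate in Theorem 2(b), or the conditions of Section 5, are optimal. It remains open whether a fixed kernel and a point distribution chosen independently of $f$ can give convergence on every basin contained in $\Omega$.
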